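\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Polynomial Coding Gains for Multi-access Coded Caching\\ with Linear Subpacketization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cyclic multi-access caching network with $N$ files, $K$ users and $K$ caches of size $M=iN/K$, in which every user reads $L$ consecutive caches. Placement is uncoded and each file is split into only $K$ parts. The best rate known for general parameters under this restriction is $(K-iL)(K-iL+1)/(2K)$, which is of order $K$ whenever $iL\le K/2$. We give an XOR-based policy of rate $O(K^{1-\epsilon^2/8})$ for every $L$ and all $K^{\epsilon}\le i\le K/(2L)$. This includes parameters with $i^3L^2=o(K)$, for which every placement delivery array with linear subpacketization has rate at least $(1/2-o(1))K$. If also $L\ge K^{\mu}$, the exponent $\epsilon^2/8$ can be replaced by $\Omega(\mu\epsilon/\log(2/\epsilon))$. If $N\ge K$, $iL\le K/2$ and $\log^2(K/L)=O(\log K)$, our rate is within a constant factor of the optimum for uncoded placement with unlimited subpacketization. The results rest on a new recursive code for a structured index coding problem.
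\end{abstract}

\section{Introduction}
Coded caching \cite{MN} uses the contents of caches to make one broadcast transmission useful to many users. In the multi-access coded caching (MACC) problem of Hachem, Karamchandani and Diggavi \cite{HKD}, $K$ caches lie on a circle and each of $K$ users reads $L$ consecutive ones. Suppose that each cache holds a fraction $i/K$ of the library, with $iL\le K/2$. With uncoded placement and at least $K$ files, the optimal server rate is then of order $K/i$ \cite{WWCC}. The schemes known to reach this order for all parameters split each file into a number of parts, the \emph{subpacketization}, that can be exponential in $K$.

It is therefore natural to ask how much of the gain $i$ survives with $O(K)$ parts. After the constructions of \cite{SR,WCW}, Kota and Karamchandani \cite{KK} gave a policy with linear subpacketization for all parameters. A recent theorem of Wan, Wei, Cheng and Caire \cite{WWCC} implies that the best rate for their placement is exactly
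\begin{equation}\label{eq:Rs}
R_{\rm s}=\frac{(K-iL)(K-iL+1)}{2K}.
\end{equation}
This is at least $K/8$ when $iL\le K/2$. Other placements do better for special parameters. Li, Cheng, Wan and Caire \cite{LCWC} obtain an unbounded gain for MACC. For $L=1$, Shanmugam, Tulino and Dimakis \cite{STD} use the graphs of Alon, Moitra and Sudakov \cite{AMS} to obtain rate $K^{\delta}$, for any $\delta>0$, at any fixed cache fraction; see \cite{WPC} for further constructions. All of these use clique delivery, that is, placement delivery arrays (PDAs) \cite{PDA}. With linear subpacketization and small caches, such delivery cannot gain asymptotically more than a factor of two (Proposition~\ref{prop:clique}).

We pass this barrier by letting the server send XORs that the users cannot yet decode. Supplying the missing side-information is another index coding problem of the same kind, with shorter user addresses. We solve it recursively and cache only what the last round needs. Our contributions, all for subpacketization $K$ and summarized here for $iL\le K/2$, are as follows.
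\begin{itemize}
\item For every $L$ and $i\ge K^{\epsilon}$, we achieve rate $O(K^{1-\epsilon^2/8})$ (Theorem~\ref{thm:main}).
\item If also $L\ge K^{\mu}$, we achieve rate $O(K^{1-c\mu\epsilon/\log(2/\epsilon)})$ for an absolute constant $c>0$ (Theorem~\ref{thm:largeL}).
\item For $N\ge K$, we show that linear subpacketization costs at most a factor $O((K/L)^{0.585})$ among policies with uncoded placement. The factor is constant if $\log^2(K/L)=O(\log K)$ (Theorem~\ref{thm:gap}).
\end{itemize}
Theorems~\ref{thm:main} and \ref{thm:largeL} give bounds for all $1\le i\le K/L-1$, and Theorem~\ref{thm:quad} extends them to larger subpacketization.

Sections~\ref{sec:not} and \ref{sec:setting} fix the notation and the model. Section~\ref{sec:icp} states our index coding result, Section~\ref{sec:policy} builds a policy from it, and Section~\ref{sec:results} gives the resulting rates. Section~\ref{sec:concl} concludes. The appendices contain the proofs and a worked example.

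\section{Notations}\label{sec:not}
\begin{itemize}
\item Logarithms are to base $2$, and $\mathbb{F}_2$ is the binary field.
\item Users, caches and subfiles are numbered $0,\dots,K-1$, modulo $K$.
\item ${\rm Bin}(a,p)$ is the binomial distribution with $a$ trials and success probability $p$.
\item At the memory point $M=iN/K$, where $i$ is a positive integer, we write
\[
u=K-iL,\qquad n=u/L,\qquad t=\min\{i,n\}.
\]
If $iL\le K/2$, then $t=i$ and $K/(2L)\le n\le K/L$.
\end{itemize}

\section{Setting}\label{sec:setting}
A server holds $N$ independent files of unit size. It reaches $K$ users over an error-free broadcast link. There are $K$ caches of size $M$, and user $j$ reads caches $j,\dots,j+L-1$.

\subsubsection{Placement Phase}
Before the requests are known, each file is cut into $F$ packets, and packets are copied into the caches without coding. We call $F$ the subpacketization. It is \emph{linear} if $F=O(K)$.

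\subsubsection{Delivery Phase}
Each user requests a file, and the requests are announced to everyone. Without splitting the packets further, the server broadcasts a message from which every user, with the help of its caches, recovers its file. The \emph{rate} is the worst-case size of this message. We write $R^*$ for the infimum of the rate over all policies with uncoded placement and arbitrary $F$.

\subsection{Previous Results}
The policies of \cite{WCW,KK} use the \emph{consecutive placement}: each file has $K$ subfiles, and every user has access to $iL$ cyclically consecutive ones. The general rate obtained in \cite[Theorem 8]{KK} has several cases. For instance, if $u$ is even and $K\ge 3iL$, it is $\big(Ku-iL(iL-1)\big)/(2K)$. The following result improves on it.

\begin{proposition}[{\cite[Theorem 1]{WWCC}}]\label{prop:wwcc}
Let $N\ge K$ and $1\le i\le K/L$. Give each file one packet for every set of $i$ caches at pairwise cyclic distance at least $L$, stored in exactly those caches. The optimal rate for this placement is $u(u+i)/(K(i+1))$, and it is achieved with $F=\frac Ki\binom{u+i-1}{i-1}$.
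\end{proposition}

Replacing $(i,L)$ by $(1,iL)$ gives the users the same side-information as the consecutive placement. Hence \eqref{eq:Rs} is achievable with $F=K$, and a lower rate requires a different placement.

For $K=La^s$, the PDA of \cite{LCWC} has $F=K$, coding gain $2^s$ and $u/K\le(1-1/a)^s$. If $iL\le K/2$, this forces $a\ge s$, so the gain is $(K/L)^{o(1)}$.

In a PDA the packets have equal size, and a cache stores the same packet indices of every file. The missing (user, packet index) pairs are partitioned into classes, so that each user in a class has access to the indices of all other pairs in that class. One XOR is sent per class. The following limit on all such schemes adapts the counting argument for induced matchings in \cite{AMS} to the multi-access network.

\begin{proposition}\label{prop:clique}
Let $\eta=i^3L^2F/K^2$. Every PDA scheme for MACC with $M=iN/K$ has rate at least
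\[
\frac K2\Big(1-\frac{iL}{K}-3\sqrt{\eta}\Big).
\]
This is $(1/2-o(1))K$ if $F=O(K)$ and $i^3L^2=o(K)$.
\end{proposition}

\section{Index Coding Problem -- Preliminaries}\label{sec:icp}
Once the placement and the requests are fixed, delivery is an index coding problem (ICP) \cite{BBJK}. We need one family of ICPs. For integers $m,b\ge0$, let $X=\{0,1\}^m$ and $Y=\{0,1\}^{m+b}$. The \emph{$(m,b)$-table ICP} has messages $W(x,y)$, $(x,y)\in X\times Y$, which are bit strings of equal length. For some sets $Z_x\subseteq Y$, user $x\in X$
\begin{itemize}
\item wants row $x$, that is, $W(x,y)$ for all $y\in Y$, and
\item knows the columns in $Z_x$, that is, $W(x',y)$ for all $x'\in X$ and $y\in Z_x$.
\end{itemize}
A \emph{$(\gamma,\rho)$-code} consists of sets $Z_x$ of size at most $\gamma|Y|$, together with a list of at most $\rho|X||Y|$ XORs of messages that lets every user decode, whatever the values of the messages. Sending every message is a $(0,1)$-code.

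Our codes are analyzed through the following Markov chain. For $a\ge1$, let $q(a)\ge2$ be the largest power of two with $a\,(q(a)-2)\le b$, and put $q(0)=2$. Start at $a_0=m$ and, given $a_j$, draw $a_{j+1}$ from ${\rm Bin}(a_j,1/q(a_j))$. Define
\[
\Phi_k=\Phi_k(m,b)=\E\big[2^{a_k}\big]\ge1 .
\]

\begin{theorem}\label{thm:icp}
For every integer $k\ge1$ and every power of two $\Gamma\ge4$, the $(m,b)$-table ICP has a $(\gamma,\rho)$-code with
\[
\gamma=2^{-m-1}\,\Gamma^{2^k-1}\,\Phi_k,\qquad \rho=4/\Gamma .
\]
\end{theorem}

Here $k$ is the number of rounds of the recursion. The next lemma bounds $\Phi_k$.

\begin{lemma}\label{lem:phi}
(a) If $q\ge2$ is a power of two with $m(q-2)\le b$, then $\Phi_k\le(1+q^{-k})^m$.

(b) If $b\ge1$ and $k_0,k_1\ge0$ are integers with $2^{k_0}\ge500m/b$, then
\[
\log\Phi_{k_0+k_1}\le b\,2^{-2^{k_1}}+\log(k_1+2).
\]
\end{lemma}

For $k=1$ and $b=0$, our code exchanges bits of $x$ and $y$ along the words of a linear code. That device comes from \cite{AMS} and is used for caching in \cite{WPC}. What we add is the recursion, and the repeated use of the $b$ spare column bits. A code for $b=0$ also amounts to writing matrix transposition as a block-sparse map plus a low-rank map, a problem raised in \cite{MR}. Sparse plus low-rank decompositions with a power saving were discovered for related matrices by Alman and Williams \cite{AW} and by Dvir and Edelman \cite{DE}. Their work motivated ours, although our proofs do not use it.

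\section{Our Policy}\label{sec:policy}
Let $1\le i\le K/L-1$, so that $1\le t\le n$. We describe the policy for $F=\lambda K$, where $\lambda$ is a positive integer; the case of main interest is $\lambda=1$. Put $m=\lfloor\log n\rfloor$ and fix an integer $b$ with $0\le b\le\log(\lambda L)$. Then
\begin{equation}\label{eq:sizes}
n/2<|X|\le n,\qquad |Y|\le\lambda Ln=\lambda u .
\end{equation}
The policy takes as input a $(\gamma,\rho)$-code for the $(m,b)$-table ICP with
\begin{equation}\label{eq:gamma}
\gamma\le t/(20n).
\end{equation}

\subsection{Placement Phase}
Cut each file into $K$ subfiles of $\lambda$ equal packets. All files are placed in the same way, in two layers. Let $i_1=\lfloor t\rfloor$ and $i_0=i-i_1$.

\emph{First layer.} Cache $\kappa$ stores subfiles $\kappa-L,\kappa-2L,\dots,\kappa-i_0L$. This is the consecutive placement at memory point $i_0$, and it is empty if $iL\le K/2$. User $j$ now lacks only subfiles $j,\dots,j+u_0-1$, where $u_0=u+i_1L\le2u$.

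\emph{Second layer.} Partition the users into $\lfloor K/u\rfloor$ \emph{arcs} of consecutive users, each of length between $u$ and $2u$. For an arc $I$, let $P_I$ be the set of subfile indices that some user of $I$ lacks after the first layer. Then $|P_I|\le4u$. Within each arc, proceed as follows.
\begin{itemize}
\item Divide the packet indices of the subfiles in $P_I$ into as few \emph{batches} of size at most $|Y|$ as possible. Give the members of each batch distinct labels from $Y$.
\item Let $h=\lceil L/2\rceil$. Divide $I$ into \emph{blocks} of $h$ consecutive users, leaving at most $h-1$ users over. Label the blocks by running cyclically through $X$. A user inherits the label of its block.
\item Assign caches $j+h-1,\dots,j+2h-2$ to the block of users $j,\dots,j+h-1$. If the block has label $x$, spread evenly over these caches the packets of every batch whose labels lie in $Z_x$.
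\end{itemize}
Since $2h-2\le L-1$, every user of a block reads all caches assigned to it. Different blocks receive disjoint sets of caches.

\subsection{Delivery Phase}
We first form one message per arc. Cut the sequence of blocks of the arc into runs of $|X|$ blocks, the last run possibly shorter. A \emph{group} consists of the users of one run that occupy the same position in their blocks. Its members have distinct labels.

Each pair of a group and a batch defines a table ICP. The message $W(x,y)$ is the packet labelled $y$ of the file requested by the user labelled $x$, or zero if there is no such packet or user. The message of the arc consists of the codewords of all these ICPs, followed by the missing packets of the left-over users, uncoded.

Next, colour the arcs with five colours so that distinct arcs at cyclic distance at most two get different colours. This is possible because each arc conflicts with at most four others. For each colour, the server pads the messages of the arcs of that colour with zeros to a common length and broadcasts their XOR.

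\section{Main Results}\label{sec:results}
Our first theorem covers every corner point $i\ge1$ except $i=\lfloor K/L\rfloor$, with no divisibility conditions. Throughout, $C=12005$; we have not optimized the constants.

\begin{theorem}\label{thm:main}
Consider MACC with $M=iN/K$ and $1\le i\le K/L-1$. Let $k\ge1$ be an integer and let $q\ge2$ be a power of two with $n^{q-2}\le L$. (The choice $q=2$ is always allowed.) With uncoded placement, subpacketization $K$ and XOR transmissions, one can achieve
\begin{equation}\label{eq:main}
R\le C\,\frac{(K-iL)^2}{K}\left(\frac{n^{\log(1+q^{-k})}}{t}\right)^{1/(2^k-1)} .
\end{equation}
In particular, if $t=n^{\alpha}>1$, one can achieve
\begin{equation}\label{eq:closed}
R\le C\,\frac{(K-iL)^2}{K}\;t^{-\alpha/8}.
\end{equation}
\end{theorem}

Thus $R\le2C\,t^{-\alpha/8}R_{\rm s}$, and $R/R_{\rm s}\to0$ whenever $\log^2t/\log n\to\infty$. If $K^\epsilon\le i\le K/(2L)$, then $t=i$ and $\alpha\ge\epsilon$, so $R\le CK^{1-\epsilon^2/8}$.

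When $L$ grows polynomially, the quadratic dependence on $\epsilon$ becomes almost linear.

\begin{theorem}\label{thm:largeL}
Let $1\le i\le K/L-1$ and $t=n^\alpha>1$, and suppose that $L\ge n^{\mu}$ for some $\mu\in(0,1]$. With uncoded placement, subpacketization $K$ and XOR transmissions, one can achieve
\[
R\le 2C\,\frac{(K-iL)^2}{K}\;t^{-\mu/(8000\log(2/\alpha))}.
\]
\end{theorem}

For example, suppose that $L\ge K^\mu$ with $\mu$ fixed, and $2\le i\le K/(2L)$. Then $1/\alpha\le\log K$, so the rate is $o(K)$ as soon as $\log i/\log\log K\to\infty$.

We next compare with policies of unlimited subpacketization.

\begin{theorem}\label{thm:gap}
Let $N\ge K$ and $1\le i\le K/(2L)$. Then $R^*\ge(K-iL)^2/(4iK)$, and with subpacketization $K$ one can achieve a rate $R$ with
\[
\frac{R}{R^*}\le4C\,\min\left\{\Big(\frac KL\Big)^{\log(3/2)},\ \exp\Big(\frac{2\log^2(K/L)}{\log K}\Big)\right\}.
\]
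\end{theorem}

The lower bound on $R^*$ is a standard cut-set bound, and a sharper one is given in \cite[Theorem 2]{WWCC}. Together with \eqref{eq:closed}, it gives the following equivalence for $N\ge K$ and $iL\le K/2$. Rate $K^{1-\Omega(1)}$ is achievable with subpacketization $K$ if and only if it is achievable with some uncoded placement, namely when $i=K^{\Omega(1)}$.

Finally, finer packets can take the place of a large access degree.

\begin{theorem}\label{thm:quad}
With subpacketization $\lambda K$, for a positive integer $\lambda$, Theorems~\ref{thm:main} and \ref{thm:largeL} hold under the weaker conditions $n^{q-2}\le\lambda L$ and $\lambda L\ge n^\mu$, respectively. In particular, with subpacketization $K^2$, Theorem~\ref{thm:largeL} holds with $\mu=1$ for every $L$.
\end{theorem}

\begin{example}
Fix $L$, let $K\to\infty$, and use \eqref{eq:main} with $q=2$. For $i=\lceil K^{0.3}\rceil$, the choice $k=3$ gives $R=O(K^{0.982})$. Here the consecutive placement and every PDA with $F=O(K)$ need rate at least $(1/2-o(1))K$. For $i=\lceil\sqrt K\,\rceil$, the choice $k=2$ gives $R=O(K^{0.941})$. For $i=\lfloor K/(2L)\rfloor$, the choice $k=1$ gives $R=O(K^{0.585})$, whereas $R_{\rm s}\sim K/8$.
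\end{example}

\begin{remark}
These are asymptotic improvements. Because $C$ is large, \eqref{eq:main} can exceed $R_{\rm s}$ for moderate $K$. Much of this loss disappears when the parameters divide suitably, as in Appendix~\ref{app:example}. Also, for $L=1$ and a fixed cache fraction, the rate of \cite{STD} is asymptotically lower than \eqref{eq:main}.
\end{remark}

\begin{remark}
All transmissions are binary, so the large fields discussed in \cite{KK} are not needed. Randomness serves only to prove that good linear maps exist. Once they are fixed, the policy is deterministic and has zero error.
\end{remark}

\section{Conclusions}\label{sec:concl}
For $K^\epsilon\le i\le K/(2L)$, splitting each file into $K$ parts is enough for a coding gain that is a power of $K$, even where PDAs gain only a factor of two. For $N\ge K$, $iL\le K/2$ and $\log^2(K/L)=O(\log K)$, it is enough for order-optimality under uncoded placement. We have not determined the optimal exponent in general. In particular, we do not know whether the quadratic dependence on $\epsilon$ is necessary for bounded $L$.

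\appendices

\section{Proof of Proposition \ref{prop:clique}}
\begin{proof}
Each cache holds at most $iF/K$ packet indices. Call an index \emph{light} if it lies in at most $i/\sqrt\eta$ caches. All but at most $\sqrt\eta F$ indices are light. Each user has access to at most $iLF/K$ indices. Hence at least $KF(1-iL/K-\sqrt\eta)$ missing pairs have a light index, and we call these pairs light as well.

A light pair $(j_1,f_1)$ is \emph{crowded} if its class contains two further light pairs $(j_2,f_2)$ and $(j_3,f_3)$. Fix $j_1$ and count the possible $f_1$.
\begin{itemize}
\item User $j_1$ has access to $f_2$, which leaves at most $iLF/K$ choices of $f_2$.
\item Some cache $\kappa$ of user $j_3$ holds $f_2$, which leaves at most $i/\sqrt\eta$ choices of $\kappa$.
\item User $j_3$ has access to $f_1$, so $f_1$ lies in a cache within distance $L-1$ of $\kappa$. This leaves at most $2iLF/K$ choices of $f_1$.
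\end{itemize}
The product is $2\sqrt\eta F$, so at most $2\sqrt\eta KF$ pairs are crowded. A class contains at most two light pairs that are not crowded. There are therefore at least $\frac12KF(1-iL/K-3\sqrt\eta)$ classes, and each contributes $1/F$ to the rate.
\end{proof}

\section{Proof of Theorem \ref{thm:icp}}\label{app:icp}
\begin{proof}
View a cell $\sigma=(x,y)$ of the table as a bit string on a set of positions $\Omega=\Omega_X\sqcup\Omega_Y$, where $|\Omega_X|=m$ and $|\Omega_Y|=m+b$. A permutation $\pi$ of $\Omega$ acts on cells by $(\pi\sigma)_{\pi(\omega)}=\sigma_\omega$. Say that $\pi$ is \emph{solved} if, for every cell $\sigma=(x,y)$, user $x$ can compute $W(\pi\sigma)$. We must solve the identity permutation. Put
\[
a(\pi)=|\pi(\Omega_X)\cap\Omega_X| .
\]

\emph{Solving by side-information.} The column of $\pi(x,y)$ belongs to
\[
Y(x,\pi)=\{y'\in Y:\ y'_{\pi(\omega)}=x_\omega\text{ for all }\omega\in\Omega_X\text{ with }\pi(\omega)\in\Omega_Y\}.
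\]
This set prescribes $m-a(\pi)$ bits, so
\begin{equation}\label{eq:leaf}
|Y(x,\pi)|=2^{a(\pi)-m}|Y| .
\end{equation}
If $Y(x,\pi)\subseteq Z_x$ for every $x$, then $\pi$ is solved.

\emph{Solving by splitting.} Let $g=2^\ell\ge2$, $a=a(\pi)$ and $q=q(a)$. The set $\Omega_Y\setminus\pi(\Omega_X)$ has $(m+b)-(m-a)=a+b$ elements, and $a(q-1)\le a+b$. We can therefore choose disjoint sets $Q_1,\dots,Q_a$, each consisting of one position of $\pi(\Omega_X)\cap\Omega_X$ and $q-1$ positions of $\Omega_Y\setminus\pi(\Omega_X)$.

Identify each $Q_s$ with $\mathbb{F}_2^{\log q}$, and take linear maps $\phi_s:\mathbb{F}_2^\ell\to\mathbb{F}_2^{\log q}$. For $v\in\mathbb{F}_2^\ell$, let $\tau_v$ be the permutation of $\Omega$ that translates each $Q_s$ by $\phi_s(v)$ and fixes all other positions. Since $\tau_v\tau_{v'}=\tau_{v+v'}$, the group $\mathbb{F}_2^\ell$ acts on the cells. For every orbit of size exactly $g$, the server sends the XOR of the messages in that orbit. This takes at most $|X||Y|/g$ transmissions. The \emph{children} of $\pi$ are the $g-1$ permutations $\tau_v\pi$, $v\ne0$, listed with repetitions.

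We claim that $\pi$ is solved if all its children are. Fix $\sigma=(x,y)$ and put $\sigma'=\pi\sigma$. User $x$ can compute $W(\tau_v\sigma')$ for all $v\ne0$. If $\tau_v\sigma'=\sigma'$ for some $v\ne0$, it already has $W(\sigma')$. Otherwise the orbit of $\sigma'$ has size $g$, so its XOR was sent. The user cancels the other $g-1$ terms and obtains $W(\sigma')$. This proves the claim.

The permutation $\tau_v$ fixes every position of $\pi(\Omega_X)\cap\Omega_Y$. It moves the unique position of $\pi(\Omega_X)\cap Q_s$ into $\Omega_Y$ exactly when $\phi_s(v)\ne0$. Hence
\begin{equation}\label{eq:child}
a(\tau_v\pi)=|\{s:\phi_s(v)=0\}| .
\end{equation}

\emph{The code.} Build a tree of depth $k$ with the identity at the root. For $j=1,\dots,k$, split every node of depth $j-1$ with
\[
g=g_j=\tfrac12\,\Gamma^{2^{j-1}} .
\]
Let $Z_x$ be the union of the sets $Y(x,\pi)$ over the leaves $\pi$. The leaves are solved by side-information, and the claim then shows that the root is solved.

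There are at most $g_1\cdots g_j=2^{-j}\Gamma^{2^j-1}$ nodes of depth $j$. The number of transmissions, divided by $|X||Y|$, is thus at most
\[
\sum_{j=1}^k\frac{g_1\cdots g_{j-1}}{g_j}=\sum_{j=1}^k\frac{2^{2-j}}{\Gamma}<\frac4\Gamma .
\]

\emph{Choice of the linear maps.} Working down from the root, choose all maps $\phi_s$ at all nodes independently and uniformly. For fixed $v\ne0$, the values $\phi_s(v)$ at a node are independent and uniform. Fix a path from the root to a leaf, specified by $k$ nonzero vectors. By \eqref{eq:child}, the values of $a(\cdot)$ along it follow the Markov chain of Section~\ref{sec:icp}. Therefore
\[
\E\sum_{\pi\text{ a leaf}}2^{a(\pi)}\le2^{-k}\,\Gamma^{2^k-1}\Phi_k\le\tfrac12\,\Gamma^{2^k-1}\Phi_k .
\]
Fix maps for which the sum is at most its expectation. Then \eqref{eq:leaf} gives $|Z_x|\le2^{-m-1}\Gamma^{2^k-1}\Phi_k|Y|$ for all $x$ simultaneously.
\end{proof}

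\section{Proof of Lemma \ref{lem:phi}}
\begin{proof}
(a) Think of $a_j$ as the number of survivors after $j$ rounds among $m$ items. We have $q(a)\ge q$ for $1\le a\le m$. So, given the past, the remaining items survive the next round independently, each with probability at most $1/q$. It follows that $a_k$ is stochastically dominated by ${\rm Bin}(m,q^{-k})$, and hence $\Phi_k\le(1+q^{-k})^m$.

(b) If $\xi$ is binomial with mean at most $\theta$, then $\Pr[\xi=s]\le(e\theta/s)^s$ for $s\ge1$. Since $2e/11<1/2$,
\begin{equation}\label{eq:tail}
\E\big[2^\xi\,\mathbf 1\{\xi>11\theta\}\big]\le\sum_{s\ge1}(2e/11)^s<1 .
\end{equation}
The same bound holds for any variable stochastically dominated by $\xi$.

For $0\le j\le k_1$, put $A_j=(b/22)\,2^{-2^j}$. Let $E_j$ be the event that $j$ is the first index in this range with $a_{k_0+j}>A_j$. By the argument of (a) with $q=2$, the variable $a_{k_0}$ is dominated by a binomial of mean $m2^{-k_0}\le b/500\le A_0/11$.

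For $a\ge1$, maximality of $q(a)$ gives $a(2q(a)-2)>b$. Thus $a/q(a)\le2a^2/b$ for all $a\ge0$. Given any history with $a_{k_0+j-1}\le A_{j-1}$, the variable $a_{k_0+j}$ is therefore binomial with mean at most $2A_{j-1}^2/b=A_j/11$.

The chain never increases, so \eqref{eq:tail} yields, for each $0\le j\le k_1$,
\[
\E\big[2^{a_{k_0+k_1}}\mathbf 1_{E_j}\big]\le\E\big[2^{a_{k_0+j}}\mathbf 1_{E_j}\big]\le1 .
\]
If no $E_j$ occurs, then $a_{k_0+k_1}\le A_{k_1}$. Hence $\Phi_{k_0+k_1}\le2^{A_{k_1}}+k_1+1\le(k_1+2)2^{A_{k_1}}$, which implies (b).
\end{proof}

\section{Proofs of the Theorems of Section \ref{sec:results}}
We first analyze the policy and then choose its parameters.

\begin{lemma}\label{lem:policy}
Let $1\le i\le K/L-1$, and let $\lambda,m,b$ be as in Section~\ref{sec:policy}. For every $k\ge1$, the policy with a suitable code has subpacketization $\lambda K$ and rate
\[
R\le C\,\frac{u^2}{K}\Big(\frac{\Phi_k(m,b)}{t}\Big)^{1/(2^k-1)} .
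\]
\end{lemma}

\begin{proof}
Start with any $(\gamma,\rho)$-code satisfying \eqref{eq:gamma}. By \eqref{eq:sizes}, the number of batches of an arc is at most
\[
\lceil4\lambda u/|Y|\rceil\le5\lambda u/|Y| .
\]
Since $h|X|\le Ln=u$, the number of groups of an arc is at most
\[
h\lceil2u/(h|X|)\rceil\le2u/|X|+h\le3u/|X| .
\]

\emph{Memory.} In the second layer, the caches of a block together store at most $5\gamma\lambda u$ packets of each file. As $h\ge L/2$ and $i_1\ge t/2$, condition \eqref{eq:gamma} gives
\[
5\gamma\lambda u\le\lambda Lt/4\le h\,i_1\lambda .
\]
So each of these $h$ caches receives at most $i_1\lambda$ packets per file. The first layer adds $i_0\lambda$. The total is at most $i\lambda$ of the $\lambda K$ packets, as required.

\emph{Decoding.} Since $u_0\le2u$ and arcs have length at least $u$, the index set $P_I$ lies in the union of $I$ and the next two arcs. Distinct arcs $I,I'$ of the same colour therefore have $P_I\cap P_{I'}=\emptyset$. The message of $I'$ involves only subfiles with indices in $P_{I'}$. Every user of $I$ has these subfiles, for all files, from the first layer. It can thus cancel the other arcs of its colour and obtain the message of $I$.

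A left-over user reads its packets directly from this message. A user with label $x$ has, from the second layer, the packets of all files with labels in $Z_x$. This is the side-information that the code requires, so the user decodes its row in every batch.

\emph{Rate.} The left-over users of an arc need at most $(h-1)\,2\lambda u\le\lambda Lu=\lambda u^2/n$ packets. The message of an arc therefore has at most
\[
\frac{3u}{|X|}\cdot\frac{5\lambda u}{|Y|}\cdot\rho|X||Y|+\frac{\lambda u^2}{n}=\lambda u^2\Big(15\rho+\frac1n\Big)
\]
packets. There are five colours and a packet has size $1/(\lambda K)$, so
\begin{equation}\label{eq:rate}
R\le5\Big(15\rho+\frac1n\Big)\frac{u^2}{K}.
\end{equation}

\emph{Choice of the code.} Put $G=(t/\Phi_k)^{1/(2^k-1)}$, so that $G\le n$. If $G<80$, use the $(0,1)$-code, for which $\rho\le160/G$. Otherwise, apply Theorem~\ref{thm:icp} with the largest power of two $\Gamma\le G/20$. Then $\Gamma\ge4$ and $\rho=4/\Gamma\le160/G$. Also, since $2^{m+1}>n$,
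\[
\gamma\le\frac{\Gamma^{2^k-1}\Phi_k}{n}\le\frac{G^{2^k-1}\Phi_k}{20n}=\frac{t}{20n},
\]
so \eqref{eq:gamma} holds. In both cases \eqref{eq:rate} gives $R\le5\cdot2401\,u^2/(KG)=Cu^2/(KG)$.
\end{proof}

We prove the next two theorems for general $\lambda$. This also proves Theorem~\ref{thm:quad}, whose last assertion is the case $\lambda=K$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n^{q-2}\le\lambda L$, then $b=m(q-2)$ is at most $\log(\lambda L)$. Lemma~\ref{lem:phi}(a) gives $\Phi_k\le(1+q^{-k})^m\le n^{\log(1+q^{-k})}$. Lemma~\ref{lem:policy} now gives \eqref{eq:main}.

For \eqref{eq:closed}, note that $0<\alpha\le1$. Take $q=2$ and choose $k\ge1$ so that $r=2^k$ lies in $[2/\alpha,4/\alpha)$. Put $z=1/(\alpha r)\in(1/4,1/2]$. Since $\log(1+1/r)\le3/(2r)<\alpha$,
\[
\frac{\alpha-\log(1+1/r)}{r-1}\ge\frac{\alpha-3/(2r)}{r}=\alpha^2\Big(z-\frac32z^2\Big)\ge\frac{\alpha^2}{8}.
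\]
The last step holds because $z-\frac32z^2$ is concave and equals $5/32$ and $1/8$ at the two endpoints. The last factor of \eqref{eq:main} is thus at most $n^{-\alpha^2/8}=t^{-\alpha/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:largeL}]
Assume $\lambda L\ge n^\mu$, and note that $\log(2/\alpha)\ge1$. If $n^\mu<2$, then $t^\mu<2$, so the asserted bound exceeds $Cu^2/K$ and follows from \eqref{eq:closed}.

Otherwise take $b=\lfloor\mu\log n\rfloor\ge1$. Then $b\le\log(\lambda L)$, and $b\ge\frac12\mu\log n$ gives $m/b\le2/\mu$. Choose integers $k_0,k_1\ge0$ with
\[
\frac{1000}{\mu}\le2^{k_0}<\frac{2000}{\mu},\qquad\log\frac2\alpha\le2^{k_1}<2\log\frac2\alpha ,
\]
and put $k=k_0+k_1$. We have $2^{k_0}\ge500m/b$ and $b\,2^{-2^{k_1}}\le b\alpha/2\le\frac12\log t$. Lemma~\ref{lem:phi}(b) therefore gives $\Phi_k\le(k_1+2)\sqrt t$. Since $k\ge k_1+10$, we have $(k_1+2)^{1/(2^k-1)}\le2$. Finally $2^k<4000\log(2/\alpha)/\mu$, so
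\[
(\Phi_k/t)^{1/(2^k-1)}\le2\,t^{-1/2^{k+1}}\le2\,t^{-\mu/(8000\log(2/\alpha))}.
\]
Lemma~\ref{lem:policy} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Consider any uncoded placement, and let $s=\lceil u/(2i)\rceil\le K\le N$. Any $s$ consecutive users together read at most $s+L-1$ caches. Let them request the $s$ files of which these caches hold the least. The caches hold at most $s(s+L-1)M/N$ units of these files. The remaining bits of these files are independent of the contents of those caches, and they are determined by those contents and the broadcast. Hence
\[
R^*\ge s\Big(1-\frac{(s+L-1)i}{K}\Big)=s\,\frac{u-(s-1)i}{K}\ge\frac{u}{2i}\cdot\frac{u}{2K}.
\]

Put $\nu=K/L\ge2$. We have $t=i$ and $n\le\nu$. For every power of two $q\ge2$ with $\nu^{q-2}\le L$, the case $k=1$ of \eqref{eq:main} now gives
\[
R/R^*\le4C\,\nu^{\log(1+1/q)}=4C\,(1+1/q)^{\log\nu}.
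\]
The choice $q=2$ gives the first bound. For the second, take the largest such $q$. Then $\nu^{2q-1}>\nu L=K$, so $1/q<2\log\nu/\log K$. Therefore $(1+1/q)^{\log\nu}\le\exp(2\log^2\nu/\log K)$.
\end{proof}

\section{Example}\label{app:example}
We illustrate one splitting step of Appendix~\ref{app:icp} with explicit maps.

\begin{example}
Let $K=512$, $L=4$ and $i=36$.

\emph{The code.} Take $m=7$ and $b=0$, and let $Q_s$ consist of the $s$-th position of $x$ and the $s$-th position of $y$. Let $\phi_1,\dots,\phi_7$ be the nonzero linear forms on $\mathbb{F}_2^3$. For $v\ne0$, the permutation $\tau_v$ exchanges $x_s$ and $y_s$ at four indices, and the other three indices form a line of the Fano plane. So $y\in Z_x$ exactly when the indices at which $x$ and $y$ differ lie on a line. This gives $|Z_x|=1+7+21+7=36$. The orbits of size $8$ cover exactly the cells with $y\notin Z_x$, so the code has $128\cdot92/8=1472$ transmissions.

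\emph{Placement.} Since $K=L|X|$, we can replace the blocks of Section~\ref{sec:policy} by the cache colouring of \cite{HKD}. Identify $X$ with $\{0,\dots,127\}$, and index the $512$ subfiles by pairs $(c,y)$ with $c\in\{0,1,2,3\}$ and $y\in Y$. Cache $4x+c$ has colour $c$ and stores the $36$ subfiles $(c,y)$, $y\in Z_x$, of every file.

\emph{Delivery.} Fix a colour and a residue class of users modulo $4$. Each of these $128$ users reads a different cache of that colour, so they form a table ICP on the subfiles of that colour. The $16$ tables give rate $16\cdot1472/512=46$ with $F=K$. For comparison, \cite[Theorem 8]{KK} gives about $163.9$, and $R_{\rm s}\approx132.6$.
\end{example}

\end{document}
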